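# A Tight Approximation Ratio for Min-Max-Min Shortest Paths in Digraphs with Discrete Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the min-max-min shortest path problem, $K$ paths are prepared, an adversary raises the costs of at most $\Gamma$ edges, and the cheapest prepared path is used. Goerigk, Kurtz and Poss showed that this problem is $\mathcal{NP}$-hard, and that it cannot be approximated at all if paths are limited to five edges. We study ordinary paths with nonnegative costs and show that, unless $\mathcal P=\mathcal{NP}$, the best polynomial-time approximation ratio on digraphs is exactly $K$.

The lower bound holds for every fixed $K\ge2$, with $\Gamma=K-1$. If $K$ and $\Gamma$ are part of the input, approximation within $K^{1-\epsilon}$ is $\mathcal{NP}$-hard even on acyclic digraphs. The matching $K$-approximation solves a linear number of shortest path and minimum cost flow problems, and it allows arbitrary budgets and deviations. It also applies to undirected graphs, where we prove a lower bound of $2$, which is tight for $K=2$.

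## 1. Introduction

Let $G=(V,E)$ be a directed or undirected graph with $n$ edges, and let $\mathcal X\neq\emptyset$ be the set of its simple paths from $s$ to $t$, viewed as edge sets. The deterministic shortest path problem is
$$\min_{P\in\mathcal X} c(P), \tag{M$^1$}$$
where $c(P)=\sum_{e\in P}c_e$. Under the discrete budgeted uncertainty of Bertsimas and Sim [BS03], each edge has a nominal cost $\hat c_e\ge0$ and a deviation $d_e\ge0$. A scenario is a set $D$ of at most $\Gamma$ edges that deviate, where $\Gamma$ is a nonnegative integer. Protecting a single path against all scenarios gives
$$\min_{P\in\mathcal X}\ \max_{|D|\le\Gamma}\ \hat c(P)+d(P\cap D), \tag{M$^2$}$$
which reduces to $n+1$ problems of type (M$^1$) [BS03, Theorem 3]. In the model of Buchheim and Kurtz [BK17], one prepares $K$ paths and picks one of them after seeing the scenario. With $[K]=\{1,\dots,K\}$, this is
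$$\mathrm{OPT}=\min_{P_1,\dots,P_K\in\mathcal X}\ \max_{|D|\le\Gamma}\ \min_{k\in[K]}\ \hat c(P_k)+d(P_k\cap D). \tag{M$^3$}$$

For convex uncertainty sets, the min-max-min model has exact algorithms [BK17, CGKP19, TG26] and approximation algorithms [Kur21]. The discrete budgeted case behaves differently and was first studied by Goerigk, Kurtz and Poss [GKP20]. They prove that (M$^3$) is strongly $\mathcal{NP}$-hard for $K=2$ [GKP20, Theorem 4]. They also prove that no approximation is possible if $K$ is part of the input and $\mathcal X$ contains only the paths with at most five edges [GKP20, Theorem 5]. The second proof depends on this restriction, so it leaves the approximability of (M$^3$) itself open.

The published lower bounds we know of come from the min-max disjoint paths problem, which corresponds to $\Gamma=K-1$ and very large deviations. Li, McCormick and Simchi-Levi [LMS90] studied it for two paths. For the case that $K$ is part of the input, Bhaskar et al. [BEK+25, Theorem 1.1] use a construction of Dokka and Goerigk [DG23] to exclude the ratio $\log^{1-\epsilon}K$ on acyclic digraphs, unless $\mathcal{NP}$ has quasi-polynomial algorithms. In this special case a minimum cost flow is clearly a $K$-approximation. That argument does not cover (M$^3$), where optimal paths may overlap and the path finally used may contain deviating edges.

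This paper determines how well (M$^3$) can be approximated on digraphs in terms of $K$. In Section 2 we exclude every ratio below $K$, for each fixed $K\ge 2$. We then prove a lower bound of $K^{1-\epsilon}$ for acyclic digraphs when $K$ and $\Gamma$ are part of the input. This is our main construction. Its good solutions necessarily consist of overlapping paths, so the hardness is not inherited from min-max disjoint paths. For undirected graphs we exclude every ratio below $2$. All these bounds assume $\mathcal P\ne\mathcal{NP}$ and use budgets that grow with $K$. Section 3 gives a $K$-approximation for all $K$ and $\Gamma$. It shows that the first bound is exact, that the exponent in the second is optimal, and that the restriction on the number of edges in [GKP20, Theorem 5] cannot be dropped. Section 4 lists the cases that remain open.

## 2. Complexity results

Table 1 summarizes our bounds. We assume that $K$ is encoded in unary, since a solution lists $K$ paths. Parallel edges are allowed for convenience and can be removed from our constructions by subdivision. *Disjoint* always means edge-disjoint.

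| Graphs | $K$ | Ratios that are $\mathcal{NP}$-hard to achieve | Reference |
|---|---|---|---|
| Directed | fixed, $K\ge2$ | every ratio below $K$ | Theorem 2 |
| Directed | input | $n^{1-\epsilon}$ | Theorem 2 |
| Directed acyclic | input | $K^{1-\epsilon}$ | Theorem 4 |
| Undirected | fixed, $K\ge2$ | every ratio below $2$ | Theorem 5 |

*Table 1: Inapproximability of Problem (M$^3$). Ratio $K$ is achievable in all cases (Theorem 8).*

For a list $\mathcal L$ of paths we write
$$cost(\mathcal L)=\max_{|D|\le\Gamma}\ \min_{P\in\mathcal L}\ \hat c(P)+d(P\cap D).$$
Lists with fewer than $K$ paths are feasible, because paths may be repeated. Let $\tau(\mathcal L)$ be the smallest size of an edge set that meets every path of $\mathcal L$.

**Observation 1.** *Suppose that all deviations equal $\Delta$, and let $\theta<\Delta$. Then $cost(\mathcal L)\le\theta$ if and only if $\tau(\{P\in\mathcal L:\hat c(P)\le\theta\})\ge\Gamma+1$.*

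*Proof.* A path $P$ costs at most $\theta$ in scenario $D$ exactly if $\hat c(P)\le\theta$ and $P\cap D=\emptyset$. ∎

Both reductions for digraphs start from the same problem. We are given a digraph $G_0$, four distinct nodes $a,b,y,z$ and an integer $m\ge1$ in unary. We call the instance *linked* if $G_0$ has $m+1$ pairwise disjoint paths, one from $a$ to $b$ and $m$ from $y$ to $z$. Deciding this is $\mathcal{NP}$-complete in each of the following cases:

- $m=1$. This is the two disjoint paths problem of Fortune, Hopcroft and Wyllie [FHW80].
- $G_0$ is acyclic and $m$ is part of the input. This is due to Even, Itai and Shamir [EIS76], and we recall their argument in Appendix A.

### 2.1. General digraphs

For $K=2$, the next reduction is essentially the one for two disjoint paths in [LMS90]. We chain $K-1$ copies so that either all paths share the total cost equally, or one path pays all of it.

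**Theorem 2.** *For every fixed $K\ge2$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge K$ on digraphs, even if $\Gamma=K-1$, all nominal costs are $0$ or $1$, and all deviations equal $K$. If $K$ and $\Gamma$ are part of the input, approximation within $n^{1-\epsilon}$ is $\mathcal{NP}$-hard for every fixed $\epsilon\in(0,1)$.*

*Proof.* Take an instance with $m=1$. Create copies $G_1,\dots,G_{K-1}$ of $G_0$ with terminals $a_j,b_j,y_j,z_j$, and put $z_0=s$ and $a_K=t$. Add the arcs $e_j=(z_{j-1},a_j)$ for $j\in[K]$, each with nominal cost $1$. Add the arcs $(s,y_j)$ and $(b_j,t)$ for $j\in[K-1]$. All arcs other than the $e_j$ have nominal cost $0$.

Suppose that the instance is linked. For $k\in[K]$, let $P_k$ visit
$$s,\ y_{k-1},\ z_{k-1},\ a_k,\ b_k,\ t,$$
using the two disjoint paths inside the copies. Here $P_1$ starts directly with $e_1$, and $P_K$ ends with $e_K$. These $K$ paths are pairwise disjoint and have nominal cost $1$, so $\mathrm{OPT}\le1$.

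Suppose that the instance is not linked and that $\mathrm{OPT}\le K-1$. By Observation 1 there are $K$ paths of nominal cost at most $K-1$ with $\tau\ge K$. They are pairwise disjoint, so they use all $K$ arcs leaving $s$. Let $P$ be the one that starts with $e_1$, and assume that $e_j\in P$ for some $j<K$. A second path enters $G_j$ through $(s,y_j)$, and the two paths leave $G_j$ through different arcs. If $P$ left through $(b_j,t)$, the other path would leave through $e_{j+1}$ and the instance would be linked. Hence $e_{j+1}\in P$. By induction $\hat c(P)=K$, a contradiction.

For the last statement, let $G_0$ have $n_0$ arcs and choose $K=(n_0+3)^{\lceil1/\epsilon\rceil}$. Then $n\le K(n_0+3)\le K^{1+\epsilon}$, so $n^{1-\epsilon}<K$. ∎

### 2.2. Acyclic digraphs

The two disjoint paths problem is polynomially solvable on acyclic digraphs [FHW80], so we need a different idea. We build a graph in which any $\Gamma+1$ disjoint paths include one fixed expensive path $H$. If the instance is linked, a few additional paths allow us to replace $H$ by cheap overlapping paths. If it is not linked, no list of $K$ cheap paths survives all scenarios.

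To prove the second part we must handle lists that overlap in arbitrary ways. The following application of crown decompositions [CFJ04] confines the overlap to a small core.

**Observation 3.** *Let $\mathcal L$ be a set of at most $\Gamma+1+\sigma$ paths with $\tau(\mathcal L)\ge\Gamma+1$. Then $\mathcal L$ contains a set $\mathcal A$ of pairwise disjoint paths such that*
$$\Gamma+1-|\mathcal A|\ \le\ \tau(\mathcal C)\ \le\ 2\sigma,$$
*where $\mathcal C$ is the set of paths of $\mathcal L$ that are disjoint from all paths of $\mathcal A$.*

*Proof.* Choose a maximal collection of pairs of intersecting paths, with no path in two pairs. If there are $\nu$ pairs, then $\tau(\mathcal L)\le|\mathcal L|-\nu$, and hence $\nu\le\sigma$. Let $\mathcal Y$ be the set of paired paths and let $\mathcal I=\mathcal L\setminus\mathcal Y$. By maximality, the paths of $\mathcal I$ are pairwise disjoint.

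Consider the bipartite graph on $\mathcal Y$ and $\mathcal I$ in which intersecting paths are adjacent. Let $\mathcal Y_1\cup\mathcal I_1$ be a minimum vertex cover, where $\mathcal Y_1\subseteq\mathcal Y$ and $\mathcal I_1\subseteq\mathcal I$. By Kőnig's theorem, a maximum matching matches $\mathcal Y_1$ into $\mathcal I\setminus\mathcal I_1$ and $\mathcal I_1$ into $\mathcal Y\setminus\mathcal Y_1$.

Put $\mathcal A=\mathcal I\setminus\mathcal I_1$. Each path of $\mathcal Y_1$ intersects a path of $\mathcal A$, and by the cover property no path of $\mathcal Y\setminus\mathcal Y_1$ does. Thus $\mathcal C=(\mathcal Y\setminus\mathcal Y_1)\cup\mathcal I_1$. One edge suffices to meet two matched paths, so
$$\tau(\mathcal A\cup\mathcal Y_1)\le|\mathcal A|\qquad\text{and}\qquad\tau(\mathcal C)\le|\mathcal Y\setminus\mathcal Y_1|\le2\sigma.$$
The first inequality gives $\Gamma+1\le\tau(\mathcal L)\le|\mathcal A|+\tau(\mathcal C)$. ∎

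**Theorem 4.** *Let $K$ and $\Gamma$ be part of the input. For every fixed $\epsilon\in(0,1)$, it is $\mathcal{NP}$-hard to approximate Problem (M$^3$) within $K^{1-\epsilon}$ on acyclic digraphs, even if all nominal costs are $0$ or $1$ and all deviations equal the same integer, which is at most $K$.*

*Proof.* Take an instance $(G_0,a,b,y,z,m)$ with $G_0$ acyclic, and set
$$R=(3m+1)^{\lceil1/\epsilon\rceil},\qquad M=3R,\qquad\Gamma=Mm+1,\qquad K=\Gamma+R.$$
We construct a graph with $\mathrm{OPT}\le1$ if the instance is linked and $\mathrm{OPT}\ge R+1$ otherwise. This proves the theorem, since $K\le(3m+1)(R+1)$ and $K^\epsilon>3m+1$ imply $K^{1-\epsilon}<R+1$.

*Construction.* Besides $s$ and $t$, the graph has $R$ rounds. Round $j\in[R]$ consists of four nodes $u_j,v_j,p_j,p'_j$ and of copies $G_{1,j},\dots,G_{M,j}$ of $G_0$. The terminals of $G_{g,j}$ are $a_{g,j},b_{g,j},y_{g,j},z_{g,j}$. We add the following arcs; see Figure 1.

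1. *Bundles.* For $g\in[M]$ and $0\le j\le R$, the bundle $B_{g,j}$ consists of $m$ parallel arcs from $z_{g,j}$ to $y_{g,j+1}$. Here $z_{g,0}=s$ and $y_{g,R+1}=t$.
2. *Links.* For $0\le g\le M$ and $j\in[R]$, let $e_{g,j}=(b_{g,j},a_{g+1,j})$. Here $b_{0,j}=u_j$ and $a_{M+1,j}=v_j$.
3. *Connectors.* For $0\le j\le R$, let $f_j=(v_j,u_{j+1})$. Here $v_0=s$ and $u_{R+1}=t$.
4. *The path $H$.* It consists of the arcs $h_j=(p_j,p'_j)$ for $j\in[R]$ and the *toll arcs* $(p'_j,p_{j+1})$ for $0\le j\le R$. Here $p'_0=s$ and $p_{R+1}=t$.
5. *Ramps.* For $j\in[R]$, add $(u_j,p_j)$ and $(p'_j,v_j)$.

Toll arcs have nominal cost $1$ and all other arcs have nominal cost $0$, so $\hat c(H)=R+1$. All deviations equal $R+1$. The graph is acyclic and has polynomial size.

```
 toll                     h_j                     toll
-----> p_j --------------------------------> p'_j ---->
        ^                                     |
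        | ramp                           ramp |
        |                                     v
-----> u_j --> [G_1j] --> ... --> [G_Mj] --> v_j ----->
```

*Figure 1: Round $j$. The bundles are not drawn. Each copy $G_{g,j}$ is also entered by $B_{g,j-1}$ and left by $B_{g,j}$.*

*Linked instances.* Fix the $m+1$ disjoint paths in every copy. For each $g$, the bundles $B_{g,0},\dots,B_{g,R}$ and the $y$–$z$ paths combine to $m$ disjoint $s$–$t$ paths. This gives $Mm$ pairwise disjoint paths of nominal cost $0$. The connectors, the links and the $a$–$b$ paths form one further $s$–$t$ path $P$.

For $0\le j\le R$, let $Q_j$ follow $P$ up to $u_j$, take the ramp to $p_j$, follow $H$ up to $p'_{j+1}$, take the ramp to $v_{j+1}$, and continue along $P$. The path $Q_0$ starts on $H$ at $s$, and $Q_R$ stays on $H$ until $t$. Each $Q_j$ contains exactly one toll arc and is disjoint from the first $Mm$ paths.

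Every arc of $P$ is bypassed by some $Q_j$, and every other arc lies on at most two of these $R+1\ge3$ paths. Hence $\tau(\{Q_0,\dots,Q_R\})\ge2$. Together with the first $Mm$ paths, we have $K$ paths of nominal cost at most $1$ with $\tau\ge Mm+2=\Gamma+1$. Observation 1 gives $\mathrm{OPT}\le1$.

*Families of disjoint paths.* Before we treat the other case, we describe two kinds of cuts.

- For $0\le j\le R$, take $s$ and all nodes of the first $j$ rounds. The arcs leaving this set are one toll arc, the connector $f_j$, and the bundles $B_{g,j}$ for $g\in[M]$.
- For $j\in[R]$ and $0\le g\le M$, take $s$, the first $j-1$ rounds, the nodes $u_j,p_j$ and the copies $G_{1,j},\dots,G_{g,j}$. The arcs leaving this set are $h_j$, the link $e_{g,j}$, the bundles $B_{g',j}$ for $g'\le g$, and the bundles $B_{g',j-1}$ for $g'>g$.

Each of these cuts has $Mm+2=\Gamma+1$ arcs. No arc enters any of these node sets, so every $s$–$t$ path uses exactly one arc of each cut.

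Any $\Gamma+1$ disjoint $s$–$t$ paths therefore use all arcs listed in items 1–4. The node $u_j$ has only one incoming arc and $e_{0,j}$ is used, so the ramp $(u_j,p_j)$ is not used. Likewise, $p'_j$ has only one incoming arc and its toll arc is used, so the ramp $(p'_j,v_j)$ is not used. We have shown:

> (∗) Any $\Gamma+1$ pairwise disjoint $s$–$t$ paths use all bundle arcs, links and connectors. They use no ramp, and one of them is $H$.

*Instances that are not linked.* Assume for a contradiction that $\mathrm{OPT}\le R$. By Observation 1 there is a set $\mathcal L$ of at most $K$ paths, each of nominal cost at most $R$, with $\tau(\mathcal L)\ge\Gamma+1$. In particular, $H\notin\mathcal L$. Apply Observation 3 with $\sigma=R-1$, and put $k=\Gamma+1-|\mathcal A|$. The cuts above show that $k\ge0$, and we have
$$k\le\tau(\mathcal C)\le2R-2.\tag{1}$$

Let $G'$ be obtained from $G$ by deleting the arcs of all paths in $\mathcal A$. The paths of $\mathcal C$ lie in $G'$, so every $s$–$t$ cut of $G'$ has at least $k$ arcs. By Menger's theorem, $G'$ contains $k$ disjoint $s$–$t$ paths, which need not belong to $\mathcal L$. Together with $\mathcal A$ they form a family $\mathcal F$ to which (∗) applies. Since $H\notin\mathcal A$, one of the $k$ paths is $H$. Let $\mathcal W$ be the set of the other $k-1$ paths, so that
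$$\mathcal F=\mathcal A\cup\{H\}\cup\mathcal W.$$
We will find $k-1$ arcs that meet every $s$–$t$ path of $G'$ except $H$. As $H\notin\mathcal C$, this contradicts (1).

Exactly $m+1$ paths of $\mathcal F$ pass through each copy $G_{g,j}$. If the path entering through $e_{g-1,j}$ left through $e_{g,j}$, the other $m$ paths would run from $y_{g,j}$ to $z_{g,j}$, and the instance would be linked. Hence:

> (∗∗) For $g\in[M]$ and $j\in[R]$, the path of $\mathcal F$ that contains $e_{g,j}$ also contains an arc of $B_{g,j-1}$.

For $W\in\mathcal W$ and $0\le j\le R$, define $\ell_j(W)=g$ if $W$ uses $B_{g,j}$, and $\ell_j(W)=\infty$ if $W$ uses $f_j$. This is well defined by the first kind of cut. We construct indices $0=\beta_0\le\beta_1\le\dots\le\beta_R\le M$ such that

(i) for $j\ge1$, no path of $\mathcal W$ uses $e_{\beta_j,j}$, and

(ii) at least $\beta_j-j$ paths $W\in\mathcal W$ satisfy $\ell_j(W)\le\beta_j$.

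Both conditions hold for $j=0$. Given $\beta_{j-1}$, let $\beta$ be the smallest index in $\{\beta_{j-1},\dots,M\}$ such that no path of $\mathcal W$ uses $e_{\beta,j}$. If there is no such index, let $\beta=M+1$.

For every $g$ with $\beta_{j-1}<g<\beta$, some path $W\in\mathcal W$ uses $e_{g,j}$, and (∗∗) gives $\ell_{j-1}(W)=g$. These paths are distinct from each other and from those counted in (ii) for $j-1$. The number of paths with $\ell_{j-1}(W)\le\beta$ is therefore at least
$$(\beta_{j-1}-j+1)+(\beta-\beta_{j-1}-1)=\beta-j.$$
By (1), it follows that $\beta\le|\mathcal W|+R<3R=M$. So we may set $\beta_j=\beta$, and (i) holds. A path with $\ell_{j-1}(W)\le\beta_j$ enters round $j$ in a copy $G_{g,j}$ with $g\le\beta_j$. It does not use $e_{\beta_j,j}$, so it leaves the round through a bundle $B_{g',j}$ with $g'\le\beta_j$. This proves (ii).

By (∗) and (i), each link $e_{\beta_j,j}$ lies on a path of $\mathcal A$ and is missing from $G'$. Now partition the nodes into three sets:

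- $S$ contains $s$, the nodes $v_1,\dots,v_R$ and the copies $G_{g,j}$ with $g>\beta_j$.
- $T$ contains $t$, the nodes $u_1,\dots,u_R$ and the copies $G_{g,j}$ with $g\le\beta_j$.
- $N$ contains the inner nodes of $H$.

Since the $\beta_j$ are nondecreasing, no bundle leads from $T$ to $S$. The only arcs of $G$ from $T$ to $S$ are thus the links $e_{\beta_j,j}$, and $G'$ has no such arc. The paths of $\mathcal W$ use neither ramps nor arcs of $H$, so they avoid $N$. Each of them therefore uses exactly one arc from $S$ to $T$.

Let $D$ be the set of all arcs of $G'$ from $S$ to $T$. These are bundle arcs or connectors, so by (∗) each lies on a path of $\mathcal F$. That path is neither $H$ nor in $\mathcal A$, so it is in $\mathcal W$. Hence $|D|=|\mathcal W|=k-1$.

In $G'-D$, the only arc leaving $S$ is the toll arc $(s,p_1)$, so every $s$–$t$ path starts with this arc. If the path later left $H$, it would take a ramp to some $v_j\in S$ and could not leave $S$ again. Thus $H$ is the only $s$–$t$ path in $G'-D$, which is the desired contradiction. ∎

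Note that (∗) holds whether or not the instance is linked. In the linked case, the best $\Gamma+1$ disjoint paths thus have objective value $R+1$, whereas $K$ overlapping paths achieve value at most $1$.

### 2.3. Undirected graphs

The reductions above use the orientation of the arcs. In undirected graphs we obtain a gap from two different deviations.

**Theorem 5.** *For every fixed $K\ge2$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge2$ on undirected graphs, even if $\Gamma=K$, all nominal costs are $0$, and all deviations are $1$ or $2$.*

The proof is given in Appendix A.

## 3. Approximation algorithm

We now show that ratio $K$ can be achieved for every budget, in directed and undirected graphs. Write
$$\Gamma=qK+r,\qquad0\le r<K.$$
The adversary can let $q$ edges deviate on every prepared path and still has $r$ edges left. We show that either one path is already good enough, or the prepared paths carry a cheap flow of value $r+1$.

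For a path $P$, let $\varphi_i(P)$ be $\hat c(P)$ plus the sum of the $i$ largest deviations on $P$, or of all of them if $P$ has fewer than $i$ edges. Problem (M$^2$) minimizes $\varphi_\Gamma$.

Given $\lambda\ge0$, call an edge *large* if $d_e>\lambda$. The network $G_\lambda$ is obtained from $G$ as follows. If $q\ge1$, delete all edges with $d_e>2\lambda$; if $q=0$, delete nothing. Give the large edges capacity $1$ and the other edges infinite capacity, and use the costs $\hat c$.

**Theorem 6.** *Let $\lambda=\mathrm{OPT}/(q+1)$. At least one of the following holds:*

*(a) Some path $P$ satisfies $\varphi_\Gamma(P)\le K\cdot\mathrm{OPT}$.*

*(b) We have $r\ge1$, and $G_\lambda$ has an $s$–$t$ flow of value $r+1$ and cost at most $K\lambda$.*

*Proof.* Let $P_1,\dots,P_K$ be optimal and let $J=\{k\in[K]:\varphi_q(P_k)\le\mathrm{OPT}\}$. Since $Kq\le\Gamma$, one scenario can contain the $q$ edges of largest deviation of every path. Hence $J\ne\emptyset$.

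If $r=0$, then $\varphi_\Gamma(P_k)\le K\varphi_q(P_k)\le K\cdot\mathrm{OPT}$ for $k\in J$, and (a) holds. If some $P_k$ with $k\in J$ has at most $q$ large edges, then
$$\varphi_\Gamma(P_k)\le\varphi_q(P_k)+(\Gamma-q)\lambda\le\mathrm{OPT}+(K-1)(q+1)\lambda=K\cdot\mathrm{OPT},$$
and (a) holds again.

So assume that $r\ge1$ and that every $P_k$ with $k\in J$ has at least $q+1$ large edges. For $k\in J$ we have $\hat c(P_k)+q\lambda\le\varphi_q(P_k)\le(q+1)\lambda$, and therefore
$$\hat c(P_k)\le\lambda.\tag{2}$$
If $q\ge1$, every edge $e\in P_k$ also satisfies $d_e+(q-1)\lambda\le\varphi_q(P_k)\le(q+1)\lambda$, that is, $d_e\le2\lambda$. Hence these paths lie in $G_\lambda$.

Let $\mu_e$ be the number of indices $k\in J$ with $e\in P_k$. Define capacities $\kappa_e=\min\{1,\mu_e\}$ for large edges and $\kappa_e=\mu_e$ for all other edges. We claim that every $s$–$t$ cut has capacity at least $r+1$.

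Suppose that a cut $F$ has $\kappa(F)\le r$. Form a set $D_0$ of large edges as follows. Include every large edge $e\in F$ with $\mu_e\ge1$. For every edge $e\in F$ that is not large and every $k\in J$ with $e\in P_k$, include one large edge of $P_k$. Then $|D_0|\le\kappa(F)\le r$. Every path meets $F$, so every $P_k$ with $k\in J$ has a large edge in $D_0$.

For each $k\in J$, add at most $q$ edges so that the set contains $q+1$ large edges of $P_k$. For each $k\notin J$, add the at most $q$ edges that define $\varphi_q(P_k)$. The resulting scenario has at most $r+Kq=\Gamma$ edges. In this scenario, the paths with $k\in J$ cost more than $(q+1)\lambda=\mathrm{OPT}$, and the others cost at least $\varphi_q(P_k)>\mathrm{OPT}$. This contradiction proves the claim.

By the max-flow min-cut theorem, there is a flow of value $r+1$ within the capacities $\kappa$. It is feasible in $G_\lambda$, and by (2) its cost is at most
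$$\sum_{e\in E}\hat c_e\mu_e=\sum_{k\in J}\hat c(P_k)\le K\lambda.$$
Thus (b) holds. ∎

The algorithm will produce several candidate lists. Evaluating the min-max-min objective is $\mathcal{NP}$-hard in general [GKP20], so we compare the candidates through the explicit bound
$$U(\lambda,C)=\begin{cases}\dfrac{C}{r+1}+\Gamma\lambda&\text{if }q\ge1,\\[2ex]\displaystyle\max_{0\le j\le r}\Big(\frac{C}{j+1}+j\lambda\Big)&\text{if }q=0.\end{cases}$$

**Observation 7.** *Let $r\ge1$ and $\lambda\ge0$. Let $\mathcal L$ be a list of $r+1$ paths in $G_\lambda$ with total nominal cost at most $C$, such that no large edge lies on two of them. Then $cost(\mathcal L)\le U(\lambda,C)$.*

*Proof.* Fix a scenario $D$, and let first $q\ge1$. A large edge of $D$ raises the total cost of the paths by at most $2\lambda\le(r+1)\lambda$. Any other edge raises it by at most $(r+1)\lambda$ as well. The average path therefore costs at most $C/(r+1)+\Gamma\lambda$.

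Now let $q=0$, so that $\Gamma=r$. Let $j$ be the number of edges of $D$ that are not large. Then $D$ has at most $r-j$ large edges, and at least $j+1$ paths avoid all of them. One of these paths has nominal cost at most $C/(j+1)$, and $D$ raises its cost by at most $j\lambda$. ∎

---

**Algorithm 1:** Approximation algorithm for Problem (M$^3$)

**Input:** $G$, $s$, $t$, $\hat c$, $d$, $K$, $\Gamma=qK+r$

1. Solve (M$^2$). Record its optimal path $P$ as a candidate with bound $\varphi_\Gamma(P)$.
2. If $r\ge1$, do the following for each $\lambda\in\Lambda=\{0\}\cup\{d_e,\ d_e/2:e\in E\}$ such that $G_\lambda$ has a flow of value $r+1$:
   - Compute an integral minimum cost flow of value $r+1$ in $G_\lambda$, and let $C$ be its cost.
   - Cancel all cycles and decompose the flow into $r+1$ paths.
   - Record these paths as a candidate with bound $U(\lambda,C)$.

**Output:** a candidate with the smallest bound.

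---

In an undirected graph, each edge is replaced by two opposite arcs for the flow computation. After cycles are cancelled, at most one of the two carries flow. So each large edge lies on at most one path in this case too.

**Theorem 8.** *For all $K\ge1$, $\Gamma\ge0$ and $\hat c,d\ge0$, Algorithm 1 is a $K$-approximation for Problem (M$^3$) on directed and undirected graphs. It solves at most $n+1$ shortest path problems and $2n+1$ minimum cost flow problems.*

*Proof.* Every candidate has at most $r+1\le K$ paths. Its objective value is at most its recorded bound, by the definition of $\varphi_\Gamma$ or by Observation 7. It remains to find a candidate whose bound is at most $K\cdot\mathrm{OPT}$.

In case (a) of Theorem 6, Step 1 provides one. In case (b), put $\lambda^*=\mathrm{OPT}/(q+1)$ and let $\lambda$ be the largest element of $\Lambda$ with $\lambda\le\lambda^*$. By the choice of $\Lambda$ we have $G_\lambda=G_{\lambda^*}$, so Step 2 finds a flow of cost $C\le K\lambda^*$. For $0\le j\le K-1$,
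$$K-\Big(\frac K{j+1}+j\Big)=\frac{j(K-1-j)}{j+1}\ge0.\tag{3}$$
If $q=0$, then (3) gives $U(\lambda,C)\le K\lambda^*=K\cdot\mathrm{OPT}$. If $q\ge1$, then (3) with $j=r$ gives
$$U(\lambda,C)\le\Big(\frac K{r+1}+r+qK\Big)\lambda^*\le(q+1)K\lambda^*=K\cdot\mathrm{OPT}.$$
The number of subproblems follows from [BS03, Theorem 3] and $|\Lambda|\le2n+1$. ∎

Combining this with Theorems 2, 4 and 5 gives our main result.

**Corollary 9.** *Assume $\mathcal P\ne\mathcal{NP}$, and consider Problem (M$^3$) with nonnegative costs and $\Gamma$ part of the input.*

1. *On digraphs, the best polynomial-time approximation ratio is exactly $K$, for every fixed $K$.*
2. *On acyclic digraphs with $K$ part of the input, ratio $K^\alpha$ is achievable in polynomial time if and only if $\alpha\ge1$.*
3. *On undirected graphs with $K=2$, the best polynomial-time ratio is exactly $2$.*

Algorithm 1 also decides in polynomial time whether $\mathrm{OPT}=0$, since this holds exactly if its smallest bound is $0$. The proof of [GKP20, Theorem 5] shows that the same question is $\mathcal{NP}$-hard for paths with at most five edges.

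## 4. Conclusion

We determined the approximability of min-max-min shortest paths in digraphs with nonnegative costs and discrete budgeted uncertainty. Minimum cost flows and one min-max solution give ratio $K$ for every budget. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm achieves a better ratio for all budgets, and the exponent of $K$ cannot be lowered even on acyclic digraphs.

Two cases remain open. On undirected graphs with $K\ge3$, our bounds of $2$ and $K$ do not meet. Moreover, our hard instances have budgets proportional to $K$, so better ratios may be possible when $\Gamma$ is fixed and $K$ is large.

## Appendix A. Additional proofs

**Theorem 10** ([EIS76]). *Deciding whether an instance $(G_0,a,b,y,z,m)$ is linked is $\mathcal{NP}$-hard for acyclic $G_0$.*

*Proof.* Take a 3-SAT formula with $\nu$ variables and $m$ clauses. Create nodes $a=w_0,w_1,\dots,w_\nu=b$. Join $w_{i-1}$ to $w_i$ by two directed paths with new inner nodes, one for each literal of variable $i$. On the path of a literal, mark one arc for each occurrence of that literal, so that marked arcs share no node with each other and avoid all $w_i$. Create a node $C$ and an arc $(C,z)$ for each clause $C$. For the marked arc $(x,x')$ of an occurrence in $C$, add $(y,x)$ and $(x',C)$. The graph is acyclic.

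Given a satisfying assignment, route the $a$–$b$ path along the false literals. For each clause, route one $y$–$z$ path through the marked arc of a true literal of that clause.

Conversely, an $a$–$b$ path runs along one literal of each variable, and we declare these literals false. The $m$ paths from $y$ to $z$ use all arcs $(C,z)$. The path through $C$ uses a marked arc of an occurrence in $C$, since the head of a marked arc has no other incoming arc. By disjointness, this literal is true. ∎

*Proof of Theorem 5.* We first consider undirected graphs with red and blue edges, and ask for two disjoint $s$–$t$ paths of which one is entirely red. This is a form of the min-min disjoint paths problem [GS13]. We show that it is $\mathcal{NP}$-hard even if $s$ is incident with exactly one red and one blue edge, using the forbidden pairs idea of [GMO76].

Take a 3-SAT formula with clauses $C_1,\dots,C_m$. A *conflict* is a pair of occurrences of complementary literals. Number the conflicts $1,\dots,L$, where we may assume $L\ge1$.

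Create nodes $w_0,\dots,w_m=t$ and a blue edge $\{s,w_0\}$. For each occurrence of a literal in $C_i$, add a *route* from $w_{i-1}$ to $w_i$ with new inner nodes. Its edges alternate between blue and red, beginning and ending with blue. It has one red edge, called a *gate*, for each conflict that contains the occurrence. Each conflict thus has two gates.

For each conflict $l$, add nodes $x_l$ and $x'_l$. For both of its gates $\{u,v\}$, add the red edges $\{x_l,u\}$ and $\{v,x'_l\}$. Finally, add the red edges $\{s,x_1\}$, $\{x'_L,t\}$ and $\{x'_l,x_{l+1}\}$ for $l<L$. Call this graph $G_1$.

The red $s$–$t$ paths correspond to the choices of one gate per conflict. After the edges of such a path are deleted, all nodes $x_l$ and $x'_l$ have degree one. A second $s$–$t$ path therefore exists exactly if every clause has a route without a chosen gate. The occurrences of such routes are pairwise not in conflict, so the formula is then satisfiable. Conversely, given a satisfying assignment, choose in each conflict the gate of the false literal. This leaves the routes of all true literals intact. So the two paths exist if and only if the formula is satisfiable.

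To obtain an instance of (M$^3$), subdivide each red edge into two *halves* of deviation $1$, and give each blue edge deviation $2$. Add $K-2$ *extra* edges from $s$ to $t$ of deviation $2$. Set $\hat c=0$ and $\Gamma=K$.

If the formula is satisfiable, take the two disjoint paths and the $K-2$ extra edges. Raising all of them to cost at least $2$ requires two edges on the red path and at least one on each of the other $K-1$ paths. This exceeds the budget, so $\mathrm{OPT}\le1$.

If the formula is not satisfiable, consider any list of $K$ paths, and suppose that it uses $i\le K-2$ different extra edges. Let these edges deviate. At most $K-i$ paths lie in $G_1$, and the remaining budget is $K-i\ge2$. There are three cases.

- If $K-i\ge3$, let the blue edge at $s$ and both halves of the red edge at $s$ deviate.
- If $K-i=2$ and each listed path in $G_1$ has a blue edge, let one blue edge of each deviate.
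- If $K-i=2$ and some listed path is red, it shares a red edge with the other listed path in $G_1$, if there is one. Let both halves of such an edge deviate, or of any edge of the red path if there is no other path.

In each case every listed path costs at least $2$, so $\mathrm{OPT}\ge2$. ∎
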